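# Optimal Convergence Rate and Error Floor of Model-Based Reparameterization Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how fast and how accurately a smooth policy objective can be optimized through a smooth learned model. Suppose the closed-loop Jacobian $A$ and the discount $\gamma$ satisfy $\gamma\,\mathbb E\|A\|^{1+\beta}\le1$ for some $\beta\in(0,1/2]$. This condition allows the usual reparameterization gradient to have exploding variance. With $n$ calls to a model of prediction error $\epsilon_p$, the best dimension-free guarantee is
$$\mathbb E\|\nabla J\|^2=\widetilde\Theta\big(n^{-1/(2-\beta)}+\epsilon_p^{2\beta}\big).$$
The upper bound needs no critic and no separate assumption on the accuracy of the model's derivatives. The lower bound holds for every randomized algorithm that accesses the system through the model. Both exponents stop improving at the moment of order $3/2$: even non-expansive dynamics admit no better ones.

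## 1 Introduction

Policy gradient methods are a standard tool of reinforcement learning (RL) in continuous control. Their gradients usually come from a likelihood ratio (LR) estimator, which needs a policy density, or from a reparameterization (RP) estimator, which differentiates a model of the dynamics along a simulated path.

The manuscript *Model-Based Reparameterization Policy Gradient Methods*, cited here as [MBRP] and published in revised form by Zhang et al. (2023), gives a convergence theory for the second family. If $b_t$ is the gradient bias at iteration $t$, its Corollary 5.12 states
$$\min_t\mathbb E\|\nabla J(\theta_t)\|^2=O\Big(T^{-1/2}+T^{-1/2}\sum_tb_t+T^{-1}\big(\sum_tb_t\big)^2\Big).\tag{1.1}$$
Each iteration uses about $\sqrt T$ unrolls of length $h$. Even without bias, reaching gradient norm $\varepsilon$ therefore takes order $\varepsilon^{-6}$ unrolls. The variance and bias bounds grow exponentially in $h$ when the Lipschitz constants exceed one. The bias is controlled by errors in the model's *derivatives*, and a guarantee in terms of prediction error is left open.

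General optimization theory closes only part of this gap. It gives $\varepsilon^{-4}$ samples under bounded variance (Ghadimi & Lan, 2013) and $\varepsilon^{-3}$ under mean-square smoothness (Fang et al., 2018). For long unrolls, these hypotheses involve the second and fourth moments of Jacobian products. Both can fail in the setting we study.

We prove the following.

- **Convergence rate.** Under a Jacobian moment of order $1+\beta$, $\widetilde O(\varepsilon^{-(4-2\beta)})$ model calls suffice. A moment of order $3/2$ gives $\widetilde O(\varepsilon^{-3})$, even without the smoothness assumption on $J$ made in [MBRP].
- **Error floor.** Prediction error $\epsilon_p$ contributes $\widetilde O(\epsilon_p^\beta)$ to the gradient norm. This term does not accumulate over iterations.
- **Optimality.** No dimension-free algorithm improves either exponent.

We add two hypotheses to the Lipschitz setting of [MBRP]: Lipschitz derivatives and the moment condition. If either is removed, the floor need not vanish with $\epsilon_p$.

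Sections 2 and 3 give the setting, Section 4 the method, and Section 5 the results. Section 6 discusses earlier work. Proofs are in Appendix A.

## 2 Background

**Reinforcement Learning.** States, actions and policy parameters range over Euclidean spaces of arbitrary dimension. Norms are Euclidean norms or the induced operator norms. The policy is $a=\pi_\theta(s,\varsigma)$, the reward is $r(s,a)$, and the next state is $f(s,a,\xi)$. The noise $\omega=(\varsigma,\xi)$ is drawn independently at each step and need not have a density. Define the closed-loop maps
$$F(s,\theta,\omega)=f\big(s,\pi_\theta(s,\varsigma),\xi\big),\qquad R(s,\theta,\omega)=r\big(s,\pi_\theta(s,\varsigma)\big).$$
With $s_0\sim\zeta$, $s_{i+1}=F(s_i,\theta,\omega_i)$ and $\gamma\in(0,1)$, the objective is
$$J(\theta)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb E R(s_i,\theta,\omega_i).$$
Replacing $f$ by a learned model $\widehat f$ gives $\widehat F$ and $\widehat J$. Restricting the sums to $i<h$ gives $J_h$ and $\widehat J_h$. We assume that the series converge absolutely and that the initial parameter satisfies $\sup J-J(\theta_0)\le\Delta$, with $\Delta\ge1$.

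**Prediction Error.** We are given $\epsilon_p\in[0,1]$ such that
$$\|\widehat f(s,a,\xi)-f(s,a,\xi)\|\le\epsilon_p\quad\text{for all }s,a,\xi.\tag{2.1}$$
Any coupling of the true noise and the model noise may be used here. The algorithm does not need to know it.

**Model Calls.** A call takes any $(s,a)$ and returns $\widehat f(s,a,\xi)$, $r(s,a)$ and their first derivatives in $(s,a)$. The value of $\xi$ is hidden, but the caller may request either fresh noise or the noise of an earlier call. The policy and $\zeta$ are known. We measure cost by the expected number of calls.

## 3 Reparameterization Gradient in RL

### 3.1 Regularity of the Closed Loop

Write $D$ for the derivative in $(s,\theta)$.

**Assumption 3.1 (Smooth Closed Loop).** There is $\Lambda\ge1$ such that, for every $\omega$, the derivatives $DF$, $D\widehat F$ and $DR$ exist, have norm at most $\Lambda$, and are $\Lambda$-Lipschitz in $(s,\theta)$.

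By the chain rule, this holds when $f,\widehat f,r,\pi$ have bounded, Lipschitz derivatives.

**Assumption 3.2 (Jacobian Moment).** There is $\beta\in(0,1/2]$ such that, for all $(s,\theta)$,
$$\gamma\,\mathbb E_\omega\|\partial_sF\|^{1+\beta}\le1,\qquad\gamma\,\mathbb E_\omega\|\partial_s\widehat F\|^{1+\beta}\le1.$$

Non-expansive systems satisfy this with $\beta=1/2$. So does a scalar Jacobian that equals $\Lambda$ with probability $\Lambda^{-3/2}$ and is zero otherwise. In that example, the discounted product of $h$ Jacobians has second moment $(\gamma^2\sqrt\Lambda)^h$, which explodes when $\Lambda>\gamma^{-4}$.

Throughout, let
$$\kappa=\gamma^{-1/(1+\beta)}>1,\qquad\lambda=\gamma\kappa<1.$$

### 3.2 Gradient Through the Transition Path

The tangent $X_i=\partial s_i/\partial\theta$ and the pathwise reward gradient $Y_i$ obey
$$X_0=0,\qquad X_{i+1}=\partial_sF\,X_i+\partial_\theta F,\qquad Y_i=(\partial_sR\,X_i+\partial_\theta R)^\top.\tag{3.1}$$
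Each $Y_i$ is bounded by a deterministic constant, so $\nabla J_h=(1-\gamma)\sum_{i<h}\gamma^i\mathbb EY_i$.

Assumption 3.2 gives $\mathbb E\|X_{i+1}\|\le\kappa\,\mathbb E\|X_i\|+\Lambda$, hence $\mathbb E\|X_i\|\le\Lambda i\kappa^i$. The differentiated series therefore converges uniformly. Thus $J$ is continuously differentiable with bounded gradient, and
$$\|\nabla J-\nabla J_h\|\le\tau_h:=\Lambda^2\sum_{i\ge h}(1+i)\lambda^i.\tag{3.2}$$
The same holds for the model.

## 4 Model-Based RP Policy Gradient Methods

### 4.1 Model-Based Gradient Estimation

We estimate the *difference* of the gradients at two parameters $\theta\ne\theta'$. Put $\ell=\|\theta-\theta'\|$ and $q=4\Lambda h$.

A *particle* is a tuple $x=(s,X,s',X')$. A *paired step* draws one noise $\omega$ and uses it to advance $(s,X)$ under $\theta$ and $(s',X')$ under $\theta'$, following (3.1) in the model. It costs two calls and produces a new tuple $x_+$ and the payoff $Y-Y'$. Define the potential
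$$W(x)=\|X-X'\|+q\,\big(q+\|X\|\big)\big(q\ell+\|s-s'\|\big)^\beta.\tag{4.1}$$
The first term is the present disagreement of the tangents. The second controls the disagreement that the separation of the states can create later.

Start with one particle $(s_0,0,s_0,0)$, where $s_0\sim\zeta$. Its potential is $W_0=q^{2+\beta}\ell^\beta$. In generations $0,\dots,h-1$, treat each particle $x$ independently as follows.

1. Make a paired step.
2. Add $(1-\gamma)(Y-Y')\,W_0/W(x)$ to the output.
3. Pass a random number of copies of $x_+$ to the next generation. This number is $\gamma W(x_+)/W(x)$, rounded to an adjacent integer so that its mean is preserved.

Call the output $\mathrm{Diff}(\theta,\theta')$. The same procedure with $\theta'=\theta$, $\ell=1$ and $Y'=0$ defines $\mathrm{Grad}(\theta)$. We will use the constant
$$\sigma^2=5e^4\Lambda^4h^3q^5=O(\Lambda^9h^8).$$

### 4.2 Algorithmic Framework

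For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero.

**Algorithm 1.** *Input:* accuracy $\varepsilon$ and step parameter $L\ge1$.

1. Let $h\ge1$ be the least integer with $\tau_h\le\varepsilon$. Set $T=\lceil4L\Delta/\varepsilon^2\rceil$ and $k=1+\lceil\log_2T\rceil$.
2. For $t=0,\dots,T-1$:
   - Set $\ell_t=\|\theta_t-\theta_{t^-}\|$ if $t\ge1$, and $\ell_0=1$. Set $N_t=\lceil k\sigma^2\ell_t^{2\beta}/\varepsilon^2\rceil$.
   - If $t=0$, let $g_0$ be the mean of $N_0$ independent copies of $\mathrm{Grad}(\theta_0)$.
   - If $t\ge1$, let $g_t$ be $g_{t^-}$ plus the mean of $N_t$ fresh copies of $\mathrm{Diff}(\theta_t,\theta_{t^-})$. An empty mean is zero.
   - Update $\theta_{t+1}=\theta_t+g_t/(2L)$.
3. Output $\theta_{\rm out}$, drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

## 5 Main Results

For fixed $\beta$, the notation $\widetilde O$ hides factors polynomial in $\Lambda$, $\Delta$, $(1-\gamma)^{-1}$, $\log(1/\varepsilon)$ and, when it is assumed, the smoothness constant below. It hides no dependence on dimension. Since $1-\lambda\ge\beta(1-\gamma)/(1+\beta)$, both $h$ and $\sigma$ are $\widetilde O(1)$.

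The next condition is Assumption 5.1 of [MBRP].

**Assumption 5.1 (Smooth Objective).** The gradient $\nabla J$ is $L$-Lipschitz, with $L\ge1$.

We begin with a standard ascent bound, stated under a weaker condition.

**Proposition 5.2 (Convergence to Stationary Points).** Suppose that
$$\|\nabla J(\theta)-\nabla J(\theta')\|\le L\|\theta-\theta'\|+3\varepsilon\quad\text{for all }\theta,\theta'.\tag{5.1}$$
For any square-integrable $g_t$, the updates $\theta_{t+1}=\theta_t+g_t/(2L)$ satisfy
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{4L\Delta}T+18\varepsilon^2+\frac1T\sum_{t<T}\mathbb E\|g_t-\nabla J(\theta_t)\|^2.$$

The next two propositions control the last term.

**Proposition 5.3 (Gradient Variance).** Under Assumptions 3.1 and 3.2, for every $h\ge1$,
$$\mathbb E\,\mathrm{Diff}(\theta,\theta')=\nabla\widehat J_h(\theta)-\nabla\widehat J_h(\theta'),\qquad\mathbb E\|\mathrm{Diff}(\theta,\theta')\|^2\le\sigma^2\|\theta-\theta'\|^{2\beta}.$$
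Also, $\mathrm{Grad}(\theta)$ has mean $\nabla\widehat J_h(\theta)$ and second moment at most $\sigma^2$. Each estimator uses at most $15h$ calls in expectation.

**Proposition 5.4 (Gradient Bias).** Under the same assumptions, for all $\theta,\theta'$ and $h\ge1$,
$$\|\nabla J(\theta)-\nabla\widehat J_h(\theta)\|\le\tau_h+\sigma\epsilon_p^\beta,\qquad\|\nabla J(\theta)-\nabla J(\theta')\|\le2\tau_h+\sigma\|\theta-\theta'\|^\beta.$$

None of these bounds grows exponentially in $h$. Together they give the main theorem.

**Theorem 5.5 (Convergence Rate).** Let Assumptions 3.1 and 3.2 hold, and let $0<\varepsilon\le1/2$ satisfy $\varepsilon\ge\epsilon_p^\beta$.

(i) Under Assumption 5.1, Algorithm 1 makes $\widetilde O(\varepsilon^{-(4-2\beta)})$ calls in expectation and achieves
$$\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le25\varepsilon^2+3\sigma^2\epsilon_p^{2\beta}.\tag{5.2}$$

(ii) Without Assumption 5.1, Algorithm 1 with $L=\sigma^{1/\beta}\varepsilon^{1-1/\beta}$ achieves (5.2) with $\widetilde O(\varepsilon^{-1-1/\beta})$ calls in expectation.

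At $\beta=1/2$, both parts give $\widetilde O(\varepsilon^{-3})$.

For the lower bounds, fix $\gamma$ and $\beta$. Let $\mathcal C$ be the class of problems, in all dimensions, that satisfy (2.1) and Assumptions 3.1, 3.2 and 5.1 with $\Lambda=2/\gamma$ and $L=\Delta=1$. An algorithm may be randomized and adaptive, and it learns about the problem through model calls. The constants $c,C>0$ below depend only on $\gamma$ and $\beta$.

**Theorem 5.6 (Lower Bounds).**

(i) Let $\varepsilon$ be sufficiently small. An algorithm that achieves $\mathbb E\|\nabla J(\theta_{\rm out})\|\le\varepsilon$ throughout $\mathcal C$ needs at least $c\,\varepsilon^{-(4-2\beta)}$ expected calls on some problem, even if $\epsilon_p=0$.

(ii) Let $0<\epsilon_p\le1/8$, $n\ge1$ and $d\ge C\epsilon_p^{-2}\log(n+1)$. Every algorithm that makes at most $n$ expected calls has $\mathbb E\|\nabla J(\theta_{\rm out})\|\ge c\,\epsilon_p^\beta$ on some problem in $\mathcal C$ with $d$ policy parameters.

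(iii) With $\beta=1/2$, parts (i) and (ii) remain true if we also require $\|\partial_sF\|,\|\partial_s\widehat F\|\le1$ everywhere.

(iv) Suppose Assumption 3.2 is relaxed to $\beta=0$, or the Lipschitz continuity of the derivatives is removed from Assumption 3.1. Then part (ii) holds with the lower bound $c$ in place of $c\,\epsilon_p^\beta$.

**Remark 5.7.** The hard models in part (ii) have exactly correct Jacobians. The derivative error of the model alone therefore cannot control the floor.

For $\beta<1/2$, the obstacle is the cost of search. Indeed, coupled true and model states satisfy $\mathbb E\|s_i-\widehat s_i\|\le i\kappa^i\epsilon_p$, so $\sup|J-\widehat J|=O(\epsilon_p)$. An $\epsilon_p$-approximate global maximizer of $\widehat J$ then has $\|\nabla J\|^2\le2L(\sup J-J)=O(\epsilon_p)$. Part (ii) shows that, for small $\epsilon_p$, matching this accuracy takes $\exp(\Omega(d\epsilon_p^2))$ calls as $d$ grows.

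**Corollary 5.8 (Minimax Rate).** Let $n$ be large and $\epsilon_p$ small. Taking the infimum over algorithms with at most $n$ expected calls,
$$\inf\ \sup_{\mathcal C}\ \mathbb E\|\nabla J(\theta_{\rm out})\|^2=\widetilde\Theta\big(n^{-1/(2-\beta)}+\epsilon_p^{2\beta}\big).$$

In these units, (1.1) gives $n^{-1/3}$ at fixed $h$ and zero bias. The bounded-variance rate is $n^{-1/2}$. Our exponent exceeds $1/2$ for every $\beta>0$ and reaches $2/3$.

## 6 Related Work

**Policy Gradient Methods.** Zhang et al. (2023) reduce the exponents in the variance and bias bounds of [MBRP], but retain exponential factors and the rate (1.1). Clavera et al. (2020) also bound the bias through derivative errors. Zhang & Zou (2026) give a tight worst-case bound on the amplification of critic error. Paczolay et al. (2026) show that $\varepsilon^{-4}$ and $\varepsilon^{-3}$ are optimal for policy gradient oracles with bounded variance and mean-square smoothness, respectively. Our assumptions are on the dynamics and do not imply either property, uniformly in $h$, for ordinary unrolls.

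**Differentiable Simulation.** Parmas et al. (2018) and Ni (2025) control exploding derivatives by adding LR terms, which require noise with a usable density. Wang et al. (2023) relate the Hölder regularity of the objective to the discount and the Lyapunov exponent. Proposition 5.4 applies a similar balance to the gradient. Assaraf et al. (2015) study the integrability of tangent processes.

Splitting is classical (Kahn & Harris, 1951), and cloning paths according to tangent growth appears in Tailleur & Kurchan (2007) and Vanneste (2010). What we add is the potential (4.1) on pairs of paths. It gives both the variance of gradient differences and the effect of prediction error.

**Stochastic Optimization.** Algorithm 1 builds on recursive and nested variance reduction (Fang et al., 2018; Zhou et al., 2018). Binary trees of gradient differences appear in Asi et al. (2021), and sample sizes adapted to the displacement in Arjevani et al. (2020). Treating Hölder smoothness as inexact smoothness follows Devolder et al. (2014).

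Our rate lower bound adapts the chain functions, smooth gates and soft projections of Carmon et al. (2020) and Arjevani et al. (2023). Our floor lower bound hides a direction inside a thin slab, as Jin et al. (2018) do for uniformly perturbed objectives.

## 7 Conclusion

A single Jacobian moment determines the optimal convergence rate and the optimal error floor of dimension-free policy optimization through a smooth model. Both saturate at order $3/2$.

The result has limits. The model is fixed during a run, and its prediction error is measured uniformly. We count model calls, not the arithmetic of propagating tangents, and we have not optimized the powers of $h$ and $\Lambda$. For $\beta<1/2$, we do not know whether the rate in Theorem 5.5(ii) is optimal.

## References

- [MBRP] Anonymous. Model-based reparameterization policy gradient methods. Manuscript.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.
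- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
- R. Assaraf, B. Jourdain, T. Lelièvre, R. Roux. Computation of sensitivities for the invariant measure of a parameter dependent diffusion. arXiv:1509.01348, 2015.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- I. Clavera, V. Fu, P. Abbeel. Model-augmented actor-critic: Backpropagating through paths. arXiv:2005.08068, 2020.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
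- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- C. Jin, L. Liu, R. Ge, M. Jordan. On the local minima of the empirical risk. NeurIPS, 2018.
- H. Kahn, T. Harris. Estimation of particle transmission by random sampling. *NBS Applied Mathematics Series*, 1951.
- A. Ni. Path-kernel method for differentiating unstable diffusions. arXiv:2503.00718, 2025.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
- P. Parmas, C. Rasmussen, J. Peters, K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. ICML, 2018.
- J. Tailleur, J. Kurchan. Probing rare physical trajectories with Lyapunov weighted dynamics. *Nature Physics*, 2007.
- J. Vanneste. Estimating generalized Lyapunov exponents for products of random matrices. *Phys. Rev. E*, 2010.
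- T. Wang, S. Herbert, S. Gao. Fractal landscapes in policy optimization. NeurIPS, 2023.
- J. Zhang, J. Zou. When do pathwise policy gradients beat REINFORCE? arXiv:2612.28750, 2026.
- S. Zhang, B. Liu, Z. Wang, T. Zhao. Model-based reparameterization policy gradient methods: Theory and practical algorithms. arXiv:2310.19927, 2023.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

## A Proofs

### A.1 Proof of Proposition 5.2

Integrating (5.1) along a segment gives
$$J(\theta+u)-J(\theta)\ge\langle\nabla J(\theta),u\rangle-\tfrac L2\|u\|^2-3\varepsilon\|u\|\ge\langle\nabla J(\theta),u\rangle-L\|u\|^2-\tfrac{9\varepsilon^2}{2L}.$$
With $u=g_t/(2L)$, this becomes
$$4L\big(J(\theta_{t+1})-J(\theta_t)\big)\ge\|\nabla J(\theta_t)\|^2-\|g_t-\nabla J(\theta_t)\|^2-18\varepsilon^2.$$
Sum over $t$, use $J(\theta_T)-J(\theta_0)\le\Delta$, and take expectations. ∎

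### A.2 Proof of Proposition 5.3

We prove a more general statement, which will also give the bias bound. A *system* is a triple $(F,R,\theta)$ whose maps satisfy the bounds in Assumptions 3.1 and 3.2. Suppressing parameters and noise, call two systems *$\ell$-close*, for $\ell>0$, if for all $s$ and $\omega$,
$$\|F(s)-F'(s)\|\le\Lambda\ell,\qquad\max\big\{\|DF(s)-DF'(s)\|,\ \|DR(s)-DR'(s)\|\big\}\le2\Lambda\ell^\beta.\tag{A.1}$$
Run the procedure of Section 4.1 on such a pair. We show that its mean is the difference of their $h$-step gradients, that its second moment is at most $\sigma^2\ell^{2\beta}$, and that it makes at most $e^2h$ paired steps in expectation.

*Mean.* Let $(x_i)$ be the chain of paired steps without branching. For bounded measurable $\phi$,
$$\mathbb E\sum_{x\in\text{generation }i}\frac{W_0}{W(x)}\phi(x)=\gamma^i\,\mathbb E\phi(x_i).$$
This holds at $i=0$. It propagates because the children of $x$ contribute $\gamma W_0\,\mathbb E[\phi(x_+)\mid x]/W(x)$ in conditional expectation. Take $\phi(x)=\mathbb E[Y-Y'\mid x]$, which is bounded on the tuples reachable in $h$ steps. Summing over $i<h$ gives the stated mean.

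*Cost.* Let $Z_i$ be the size of generation $i$, and let $a=1+2/h$. By Lemma A.1 below, a particle has at most $5\Lambda^2$ children, and at most $a$ in conditional expectation. Hence $\mathbb EZ_i\le a^i\le e^2$ for $i\le h$.

*Second moment.* Offspring numbers are independent given the current generation, so
$$\mathbb EZ_{i+1}^2\le a^2\,\mathbb EZ_i^2+5\Lambda^2a\,\mathbb EZ_i.$$
By induction, $\mathbb EZ_i^2\le a^{2i}(1+5\Lambda^2i)\le5e^4\Lambda^2h$ for $i<h$. By Lemma A.1, each particle adds a vector of norm at most $\Lambda W_0$ to the output. The second moment is therefore at most
$$\Lambda^2W_0^2\;\mathbb E\Big(\sum_{i<h}Z_i\Big)^2\le\Lambda^2q^5\ell^{2\beta}\cdot5e^4\Lambda^2h^3=\sigma^2\ell^{2\beta}.$$

Finally, the same maps at parameters $\theta\ne\theta'$ are $\|\theta-\theta'\|$-close, because $\min\{2\Lambda,\Lambda\ell\}\le2\Lambda\ell^\beta$. A system is also $1$-close to its copy with zero reward. These two cases give Diff and Grad. The number of calls follows from $2e^2<15$. ∎

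**Lemma A.1.** For $\ell$-close systems, a paired step from any $x$ satisfies
$$\|Y-Y'\|\le\Lambda W(x),\qquad W(x_+)\le4\Lambda^2W(x),\qquad\gamma\,\mathbb E[W(x_+)\mid x]\le(1+2/h)W(x).$$

*Proof.* Put $m=q+\|X\|$ and $\rho=q\ell+\|s-s'\|$, so that $W=\|X-X'\|+qm\rho^\beta$. By Assumption 3.1 and (A.1),
$$\|DF(s)-DF'(s')\|\le2\Lambda\|s-s'\|^\beta+2\Lambda\ell^\beta\le4\Lambda\rho^\beta,$$
and likewise for $DR$. Subtracting the two recursions (3.1) gives
$$X_+-X'_+=\partial_sF'(s')(X-X')+\big(DF(s)-DF'(s')\big)\begin{pmatrix}X\\ I\end{pmatrix}.$$
Consequently,
$$\|X_+-X'_+\|\le\|\partial_sF'(s')\|\,\|X-X'\|+4\Lambda m\rho^\beta\le\Lambda W,\tag{A.2}$$
where we used $q\ge4$. The same computation with $R$ proves the first claim.

Let $\bar A=\int_0^1\|\partial_sF(s'+t(s-s'))\|\,dt$. Then
$$m_+\le q+\Lambda+\|\partial_sF(s)\|\,\|X\|,\qquad\rho_+\le(q+\Lambda)\ell+\bar A\,\|s-s'\|.\tag{A.3}$$
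In particular, $m_+\le2\Lambda m$ and $\rho_+\le2\Lambda\rho$. With (A.2), this gives $W(x_+)\le(\Lambda+(2\Lambda)^{3/2})W\le4\Lambda^2W$.

For the last claim, write $\|\cdot\|_{1+\beta}$ for the $L^{1+\beta}$ norm over $\omega$. Assumption 3.2 and Minkowski's integral inequality bound this norm of both $\|\partial_sF(s)\|$ and $\bar A$ by $\kappa$. Since $\kappa\ge1$ and $\Lambda/q=1/(4h)$, (A.3) yields
$$\|m_+\|_{1+\beta}\le\kappa\big(1+\tfrac1{4h}\big)m,\qquad\|\rho_+\|_{1+\beta}\le\kappa\big(1+\tfrac1{4h}\big)\rho.$$
Hölder's inequality and $\gamma\kappa^{1+\beta}=1$ now give
$$\gamma\,\mathbb E[m_+\rho_+^\beta]\le\gamma\|m_+\|_{1+\beta}\|\rho_+\|_{1+\beta}^\beta\le(1+1/h)\,m\rho^\beta.$$
The first inequality in (A.2), together with $\gamma\kappa\le1$, gives
$$\gamma\,\mathbb E\|X_+-X'_+\|\le\|X-X'\|+(q/h)\,m\rho^\beta.$$
Adding $q$ times the previous bound completes the proof. ∎

### A.3 Proof of Proposition 5.4

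By Section A.2 and Jensen's inequality, the $h$-step gradients of $\ell$-close systems differ by at most $\sigma\ell^\beta$. Apply this to the true system at $\theta$ and $\theta'$, and use (3.2) twice. This proves the second bound.

For the first bound, we may assume $\epsilon_p>0$. Fix $\omega$ and put $E=\widehat F-F$. Then $\|E\|\le\epsilon_p$, and $DE$ is $2\Lambda$-Lipschitz. For a point $p=(s,\theta)$, a unit vector $v$ and $t>0$, Taylor's formula gives
$$2t\|DE(p)v\|\le\|E(p+tv)-E(p-tv)\|+2\Lambda t^2\le2\epsilon_p+2\Lambda t^2.$$
Taking $t=\sqrt{\epsilon_p/\Lambda}$ shows that $\|DE\|\le2\sqrt{\Lambda\epsilon_p}\le2\Lambda\epsilon_p^\beta$. Here we used $\beta\le1/2$ and $\epsilon_p\le1$. The true system and the model at the same parameter are thus $\epsilon_p$-close, and (3.2) finishes the proof. ∎

### A.4 Proof of Theorem 5.5

*Smoothness.* In part (i), condition (5.1) is immediate. In part (ii), the choice of $L$ ensures $\sigma\ell^\beta\le\max\{\varepsilon,L\ell\}$ for every $\ell\ge0$. Proposition 5.4 then gives (5.1).

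*Accuracy.* The chain $t,t^-,(t^-)^-,\dots,0$ is deterministic and has at most $k$ elements. The error $g_t-\nabla\widehat J_h(\theta_t)$ is the sum of the sampling errors made at those iterations. By Proposition 5.3, each has mean zero and second moment at most $\varepsilon^2/k$, conditionally on the past. They are therefore orthogonal, and
$$\mathbb E\|g_t-\nabla\widehat J_h(\theta_t)\|^2\le\varepsilon^2.$$
Proposition 5.4 now gives
$$\mathbb E\|g_t-\nabla J(\theta_t)\|^2\le6\varepsilon^2+3\sigma^2\epsilon_p^{2\beta}.\tag{A.4}$$
Inserting this into Proposition 5.2 proves (5.2).

*Cost.* From (5.2), (A.4), $\epsilon_p^\beta\le\varepsilon$ and $\sigma\ge1$, we get $T^{-1}\sum_{t<T}\mathbb E\|g_t\|^2\le74\sigma^2\varepsilon^2$.

Since $2\beta\le1$, the function $\ell\mapsto\ell^{2\beta}$ is subadditive. Hence, for $t\ge1$,
$$\ell_t^{2\beta}\le\sum_{t^-\le j<t}\|\theta_{j+1}-\theta_j\|^{2\beta}.$$
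The intervals $[t^-,t)$ have at most $k$ different lengths, and intervals of equal length are disjoint. Each $j$ is therefore counted at most $k$ times. By Jensen's inequality,
$$\sum_{1\le t<T}\mathbb E\ell_t^{2\beta}\le kT\Big(\frac{74\sigma^2\varepsilon^2}{4L^2}\Big)^\beta.$$
Each $N_t$ is determined before its samples are drawn. The expected number of calls is thus at most
$$15h\sum_{t<T}\mathbb EN_t=\widetilde O\big(T+\varepsilon^{-2}+T\varepsilon^{2\beta-2}L^{-2\beta}\big).$$
In part (i), $T=\widetilde O(\varepsilon^{-2})$. In part (ii), $T=\widetilde O(\varepsilon^{-1-1/\beta})$ and $\varepsilon^{2\beta-2}L^{-2\beta}=\sigma^{-2}$. Both claims follow. ∎

### A.5 Proof of Theorem 5.6

All instances use the policy $a=\theta$, the initial state $0$ and $\theta_0=0$.

**A chain function.** For $v\in\mathbb R^K$, write $\langle v\rangle=\sqrt{1+\|v\|^2}$ and $P(v)=v/\langle v\rangle$. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\Gamma_j(z)=\Gamma(8z-j)$.

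Given hidden vectors $u_1,\dots,u_B\in\{\pm1\}^K$, define the following functions of $v=(v_1,\dots,v_B)\in(\mathbb R^K)^B$:
$$z_i=\frac{\langle u_i,P(v_i)\rangle}{\sqrt K},\qquad S_i=\sum_{l<i}\big(1-\Gamma_3(z_l)\big),\qquad w_i=\big(1-\Gamma_1(z_i)\big)\big(1-\Gamma(S_i)\big),$$
$$G_0=\sum_i\Big(\Gamma_1(z_i)(1+z_i)+w_i-\tfrac12\langle v_i\rangle\Big),\qquad G_1=\sum_iw_iz_i,\qquad G=G_0+G_1.$$
Let $\xi=(j,\xi_1,\dots,\xi_B)$, where $j$ is uniform on $\{1,\dots,K\}$. Given $j$, the signs $\xi_i\in\{\pm1\}$ are independent with means $\delta u_{ij}$, where $\delta\in(0,1]$ is chosen below. Set
$$\psi(v,\xi)=\sum_iw_i(v)\,\xi_i\,P_j(v_i).$$
Then $\psi(0,\xi)=0$ and $\mathbb E\psi=\delta G_1/\sqrt K$. Lemma A.2 below records the properties of these functions and supplies an absolute constant $c_0\ge1$.

**Part (i): the instance.** Let $\alpha=32\varepsilon$. Choose an integer $H\ge0$ such that $\ell=\kappa^{-H}\ge c_0\alpha$, and set
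$$K=\lceil\log^2(1/\varepsilon)\rceil,\qquad B=\Big\lfloor\frac1{2c_0\alpha\ell}\Big\rfloor,\qquad\delta=\frac{c_0\alpha\sqrt K}{\gamma^2\ell^\beta}.$$
For small $\varepsilon$, we have $B\ge1$ and $\delta\le1$. The state is $(v^0,\dots,v^H,y)$. The model is exact, with transitions and reward
$$v^0_+=a,\qquad v^{l+1}_+=\kappa v^l\ \ (l<H),\qquad y_+=\psi(v^H,\xi)/c_0,\qquad r=y+\alpha\ell\,G_0(a/\ell).$$
The coordinate $v^H$ is zero until time $H$ and equals $\theta/\ell$ afterwards. Since $\gamma^H=\ell^{1+\beta}$,
$$J(\theta)=\alpha\ell\,G_0(\theta/\ell)+\frac{\gamma^{H+2}\delta}{c_0\sqrt K}\,G_1(\theta/\ell)=\alpha\ell\,G(\theta/\ell).$$

We check membership in $\mathcal C$ using Lemma A.2.

- Distinct output blocks of $F$ depend on distinct input blocks. Hence $\|DF\|\le\kappa\le1/\gamma$, which gives Assumption 3.2.
- The action reward has gradient norm at most $c_0\alpha\sqrt B\le1$.
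- The second derivatives of $F$, $R$ and $J$ have norm at most one.
- The initial gap is at most $2B\alpha\ell\le1$.

Call a run *successful* if $z_i(\theta_{\rm out}/\ell)\ge1/2$ for all $i$. An unsuccessful run has $\|\nabla J(\theta_{\rm out})\|\ge\alpha/8=4\varepsilon$. The algorithm must therefore succeed with probability at least $3/4$.

**Part (i): counting calls.** Draw the $u_i$ independently and uniformly. Put $m=K/(256\delta^2)$ and $n_*=\lfloor Bm/2\rfloor$. Since $n_*$ is at most polynomial in $1/\varepsilon$, for small $\varepsilon$ we have
$$2n_*+1\le e^{K/256}/64.\tag{A.5}$$

At any call, at most one $w_i(v^H)$ is positive. The others vanish together with their gradients, because they are nonnegative. The answer therefore depends on $\xi$ only through $j$ and at most one sign $\xi_i$. Reveal both. Call this a *probe of block $i$* if that sign has not been revealed before, which accounts for reused noise.

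The *submitted points* are $v^H$ and $a/\ell$ at each call, and $\theta_{\rm out}/\ell$ at termination. A point *hits* block $i$ if $z_i>1/8$ there. Truncate the run to $n_*$ calls. Let $E_i$ be the event that a point hitting block $i$ is submitted while that block has received at most $m$ probes.

Fix all hidden vectors except $u_i$. Let $\mathbb P_{u_i}$ be the law of the run, and let $\mathbb P_0$ be its law when the oracle uses $0$ in place of $u_i$. Under both laws, define hits using $u_i$.

Apart from the law of $\xi_i$, the answers involve $u_i$ only through $\Gamma_1(z_i)$, $\Gamma_3(z_i)$, $\Gamma_1(z_i)(1+z_i)$ and their gradients. All of these vanish before a hit. Stop the run at the first hit, or just before probe number $\lfloor m\rfloor+1$ of block $i$. The likelihood ratio of the stopped runs is then a product of at most $m$ factors $1+\delta u_{ij}\xi_i$. Each factor has conditional second moment $1+\delta^2$ under $\mathbb P_0$. By Cauchy–Schwarz,
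$$\mathbb P_{u_i}(E_i)\le\big(e^{m\delta^2}\,\mathbb P_0(E_i)\big)^{1/2}.$$

Under $\mathbb P_0$, the submitted points do not depend on $u_i$. Since $\|P\|\le1$, Hoeffding's inequality bounds the average of $\mathbb P_0(E_i)$ over $u_i$ by $(2n_*+1)e^{-K/128}$. Jensen's inequality and (A.5) give $\mathbb P(E_i)\le1/8$.

A successful run hits every block. If it makes at most $n_*$ calls, at least $B/2$ blocks receive at most $m$ probes, so at least $B/2$ of the events $E_i$ occur. By Markov's inequality, this has probability at most $1/4$. The algorithm thus exceeds $n_*$ calls with probability at least $1/2$. For some choice of the hidden vectors, its expected number of calls is at least
$$Bm/4\ge c\,\ell^{2\beta-1}\varepsilon^{-3}.\tag{A.6}$$

The largest admissible $H$ has $\ell<\kappa c_0\alpha$, which proves part (i). The choice $H=0$ has $\ell=1$ and $\|\partial_sF\|\le1$, which proves the rate claim in part (iii).

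**Part (ii).** Now take $B=1$ and $K=d$. Write $\bar u=u_1/\sqrt d$ and $z(v)=\langle\bar u,P(v)\rangle$. Then $G(v)=1+z(v)-\langle v\rangle/2$.

Let $H$ be least with $\ell=\kappa^{-H}\le\epsilon_p$, so that $\ell\ge\gamma\epsilon_p$. Fix a smooth, compactly supported $\varphi$ with $\varphi(t)=t$ on $[-1,1]$. Define
$$U(v)=z(\ell v)/\ell,\qquad\chi(v,p)=U(v)-\big(1-\Gamma_1(z(p))\big)\,\varphi(U(v)).$$
The first two derivatives of $U$, and hence of $\chi$, are bounded by absolute constants. Let $c_1\ge\max\{c_0,2\}$ be a sufficiently large absolute constant, and put $\alpha=\gamma\ell^\beta/c_1$.

The state is $(v^0,p^0,\dots,v^H,p^H)$. Both the true system and the model use
$$v^0_+=a,\qquad(v^{l+1}_+,p^{l+1}_+)=\kappa\,(v^l,p^l)\ \ (l<H),\qquad r=\chi(v^H,p^H)/c_1-\alpha\langle a\rangle/2.$$
The true system has $p^0_+=\ell\bar u$, whereas the model has $p^0_+=0$. The prediction error is $\ell$. The Jacobians coincide and have norm at most $\kappa$.

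In the true system, $(v^H,p^H)$ is zero until time $H$ and equals $(\theta/\ell,\bar u)$ afterwards. Since $z(\bar u)=1/\sqrt2$,
$$J(\theta)=\frac{\gamma^{H+1}z(\theta)}{c_1\ell}-\frac\alpha2\langle\theta\rangle=\alpha\,(G(\theta)-1).$$
By Lemma A.2, this problem lies in $\mathcal C$, and $\|\nabla J(\theta)\|\ge\alpha/8$ whenever $z(\theta)<1/2$.

If $|z(\ell v^H)|\le\ell$ and $|z(p^H)|\le\ell$, then $\chi$ and its gradient vanish. Run the algorithm for at most $4n$ calls against the oracle with $\chi$ replaced by zero. Its points $\ell v^H$, $p^H$ and $\theta_{\rm out}$ are independent of the uniform vector $u_1$. By Hoeffding's inequality, the probability that any of them has $|z|>\ell$ is at most
$$2(8n+1)e^{-d\ell^2/2}\le1/4,$$
provided $C$ is large enough. Outside this event, the actual run is identical over these calls.

The actual run exceeds $4n$ calls with probability at most $1/4$. Hence $z(\theta_{\rm out})<1/2$ with probability at least $1/2$. For some $u_1$, it follows that $\mathbb E\|\nabla J(\theta_{\rm out})\|\ge\alpha/16\ge c\,\epsilon_p^\beta$.

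**Parts (iii) and (iv).** The preceding construction is also valid for $\beta=0$, where it gives a constant lower bound. For the remaining claims, use a scalar state $y$ with
$$f=\alpha z(a),\qquad\widehat f=\alpha\big(z(a)-w\,\varphi(z(a)/w)\big),\qquad r=y-\gamma\alpha\langle a\rangle/2.$$
Here $\partial_sF=\partial_s\widehat F=0$ and $J=\gamma\alpha(G-1)$. The prediction error is $O(\alpha w)$. The first and second derivatives of the transitions are $O(\alpha)$ and $O(\alpha/w)$, respectively.

A call reveals nothing about $u_1$ unless $|z(a)|>w$. For $\epsilon_p\le w<1/2$, the argument of part (ii) therefore gives the lower bound $\gamma\alpha/16$.

Taking $w=\sqrt{\epsilon_p}$ and $\alpha=w/c_1$ completes part (iii). Taking $w=\epsilon_p$ and $\alpha=1/c_1$ meets every requirement except the Lipschitz bound on derivatives, which completes part (iv). ∎

**Lemma A.2.** There is an absolute constant $c_0\ge1$ such that:

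(a) $\|\nabla\psi\|$, $\|\nabla^2\psi\|$, $\|\nabla^2G_0\|$ and $\|\nabla^2G\|$ are at most $c_0$, and $\|\nabla G_0\|\le c_0\sqrt B$;

(b) $\sup G-G(0)\le2B$;

(c) $\|\nabla G(v)\|\ge1/8$ unless $z_i\ge1/2$ for every $i$.

*Proof.* (a) We have $\nabla\langle v\rangle=P$ and $DP=(I-PP^\top)/\langle v\rangle$. The first two derivatives of $\langle v\rangle$, $P$ and $z_i$ are therefore bounded independently of dimension.

A nonnegative function $\phi$ on $\mathbb R$ with $|\phi''|\le M$ satisfies $(\phi')^2\le2M\phi$, by Taylor's formula. Applying this to $1-\Gamma_3$ gives $\|\nabla S_i\|^2=O(S_i)$. The Hessian of $S_i$ is block diagonal with bounded blocks. Since $\Gamma$ is constant on $[1,\infty)$, the first two derivatives of $w_i$ are $O(1)$.

If $w_i>0$, then $z_i<1/4$ and $S_i<1$. The latter forces $z_l>3/8$ for all $l<i$. Thus the closed supports of the $w_i$ are pairwise disjoint, and each sum involving them has locally at most one nonzero term. The remaining terms of $G_0$ and $G$ each depend on a single block. Their sum has gradient $O(\sqrt B)$ and Hessian $O(1)$.

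(b) The $i$-th term of $G$ is $(\Gamma_1(z_i)+w_i)(1+z_i)-\langle v_i\rangle/2$, and $0\le\Gamma_1(z_i)+w_i\le1$. Hence $G\le3B/2$ and $G(0)\ge-B/2$.

(c) Let $i$ be the first index with $z_i<1/2$. Then $S_i=0$, so the $i$-th term equals $1+z_i-\langle v_i\rangle/2$ as a function of $v_i$. Earlier terms do not involve $v_i$. Later terms involve it only through $z_i$ and are nondecreasing in $z_i$.

Write $z=z_i$, $P=P(v_i)$, $t=\langle v_i\rangle$ and $\bar u=u_i/\sqrt K$. Since $\nabla z=(\bar u-zP)/t$,
$$\nabla_{v_i}G=b\,(\bar u-zP)-P/2\qquad\text{for some }b\ge1/t.$$
If $b\ge1/2$, then for $z\in[-1,1/2]$,
$$\langle\nabla_{v_i}G,\bar u\rangle=b(1-z^2)-\frac z2\ge\frac{1-z^2-z}2\ge\frac18.$$
If $b<1/2$, then $t>2$, and
$$-\langle\nabla_{v_i}G,P\rangle=\frac{1-t^{-2}}2-\frac{bz}{t^2}\ge\frac38-\frac1{16}>\frac18.$$
Both $\bar u$ and $P$ have norm at most one, which proves the claim. ∎

### A.6 Proof of Corollary 5.8

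For the upper bound, apply Theorem 5.5(i) with
$$\varepsilon=\max\big\{\epsilon_p^\beta,\ n^{-1/(4-2\beta)}\log^{C'}n\big\},$$
where $C'$ is large enough that the expected cost is at most $n$.

For the lower bound, apply Theorem 5.6(i) with $\varepsilon=(c/(2n))^{1/(4-2\beta)}$, and Theorem 5.6(ii) if $\epsilon_p>0$. By Jensen's inequality, these bound the worst-case expected squared gradient norm from below by constant multiples of $n^{-1/(2-\beta)}$ and $\epsilon_p^{2\beta}$. The larger of these two quantities is at least half their sum. ∎
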